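# Blind Calibration of Generic Nonlinear Sensors: Exact Snapshot Counts for Known Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to recover the nonlinear response curves of $n$ sensors from noiseless readings of unknown random signals in a known subspace. Each curve is monotone and belongs to a known finite-dimensional dictionary, which may be any space of analytic functions containing the constants. For every subspace with no identically zero coordinate, and almost every choice of curves, we find the exact number of snapshots that determines the curves up to the unavoidable gain and offset ambiguity. The number is a maximum over partitions of the network, and it depends on the dictionaries only through their dimensions. A more general formula covers missing readings, changing subspaces and mobile sensors. If no two sensors see proportional signals, the count is exact for every polynomial response of full degree. Under the same condition, four times the count suffices for every response in analytic dictionaries of equal dimension.

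## 1 Introduction

A network that oversamples its field can be calibrated without a reference signal, because correct readings must lie in a proper subspace. Balzano and Nowak [2] proved this for sensors with affine responses. If the signals lie in a known $r$-dimensional subspace of $\mathbb R^n$ that satisfies an incoherence condition, then $r$ snapshots determine the gains. Li, Lee and Bresler [8] reduced this to the optimal $\lceil (n-1)/(n-r)\rceil$ for almost every subspace. Both counts increase by one when unknown offsets must be eliminated. Neither result treats nonlinear responses, and polynomial calibration is proposed as future work in [2].

We make three contributions, all for noiseless data and known subspaces. First, we find the exact snapshot count $k^*$ for an arbitrary subspace with no zero coordinate and almost every monotone response from given dictionaries. The dictionaries need only satisfy a mild non-flatness condition. The incoherence condition of [2] turns out to be all that nonlinear calibration requires. Second, we extend the formula to general linear constraints across space and time, under a separation condition on each sensor's own readings. Third, for polynomial and analytic dictionaries we give guarantees for individual responses, provided no two sensors see proportional signals.

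As an illustration, place 100 sensors at distinct points of a line, and let the field be a random polynomial of degree at most nine. Suppose that each sensor has an unknown monotone calibration curve of degree three. Five snapshots are then necessary and sufficient. Calibrating a cubic against *known* stimuli already takes four.

## 2 Problem Formulation

Sensor $i\in[n]=\{1,\dots,n\}$ reports values in a compact interval $I_i$. Its *dictionary* is a known space $\mathcal F_i\subset C^1(I_i)$ of dimension $p_i+1\ge2$ that contains the constants. An unknown curve $f_i\in\mathcal F_i$ converts its readings into true values. Thus snapshot $j$ consists of readings $y_j$ and a signal $x_j$ with

$$x_j(i)=f_i(y_j(i)),\qquad i\in[n].$$

We abbreviate this as $x_j=f(y_j)$, where $f\in\mathcal F=\bigoplus_i\mathcal F_i$. The model of [2] is $\mathcal F_i=\operatorname{span}\{1,y\}$.

The signals lie in a known subspace $S$ of dimension $r$. Let $U(f)$ be the set of $x\in S$ for which each $x(i)$ is interior to $f_i(I_i)$. This set is convex and open in $S$. We call $f$ *admissible* if no derivative $f_i'$ has a zero and $U(f)\neq\emptyset$. The admissible responses form an open subset of $\mathcal F$.

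Given $k$ snapshots, blind calibration means computing

$$\mathcal K=\{g\in\mathcal F:\ g(y_j)\in S,\ j=1,\dots,k\}.\tag{1}$$

The curves are nonlinear, but (1) is a linear system in the coefficients of $g$. Throughout, $\circ$ denotes the entrywise product, and powers of vectors are taken entrywise.

## 3 Initial Observations

### 3.1 The Unavoidable Ambiguity

The space $\mathcal K$ contains $cf+b$ for all $c\in\mathbb R$ and $b\in S$, so $\dim\mathcal K\ge r+1$. We say that the snapshots *calibrate* the network if equality holds. Any further solution $g$ is a real obstruction: for small $\varepsilon$, the response $f+\varepsilon g$ is admissible and explains the same readings with signals in $S$.

### 3.2 Obstructions from Partitions

For $C\subset[n]$, let $S_C$ be the projection of $S$ onto the coordinates in $C$, and let $\rho(C)=\dim S_C$. Put $w(\{i\})=p_i$, and put $w(C)=1$ when $|C|\ge2$. For a partition $\mathcal P$ of $[n]$, define

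$$w(\mathcal P)=\sum_{C\in\mathcal P}w(C),\qquad \delta(\mathcal P)=\sum_{C\in\mathcal P}\rho(C)-r .$$

Suppose that each block with at least two sensors has been calibrated internally. Apart from offsets, $w(\mathcal P)$ unknowns remain: one gain for each such block, and $p_i$ coefficients for each singleton. A snapshot supplies only $\delta(\mathcal P)$ equations linking the blocks, and one snapshot is spent on the offsets. Our main result says that, for almost every response, these shortages are the only obstructions.

## 4 Response Calibration

### 4.1 General Conditions

**H1. Oversampling:** We have $0<r<n$, and no coordinate vanishes identically on $S$.

**H2. Randomness:** The signals $x_1,\dots,x_k$ have a joint density on $U(f)^k$.

**H3. Non-flatness:** Every non-constant member of $\mathcal F_i$ has a nonzero derivative almost everywhere.

Condition H2 allows dependent snapshots with nonzero means. Condition H3 holds for all analytic dictionaries, including polynomial, exponential and trigonometric ones.

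**Theorem 1.** *Assume H1–H3 and let $k\ge1$. For almost every admissible $f$, with probability one,*

$$\dim\mathcal K=r+\max_{\mathcal P}\big[w(\mathcal P)-(k-1)\delta(\mathcal P)\big].\tag{2}$$

*In particular, the network is calibrated if and only if*

$$k\ \ge\ k^*:=1+\max_{|\mathcal P|\ge2}\left\lceil\frac{w(\mathcal P)-1}{\delta(\mathcal P)}\right\rceil ,\tag{3}$$

*where $k^*=\infty$ if a denominator vanishes. For $k<k^*$, calibration fails for every admissible $f$ and every choice of signals. If all $p_i=1$, then (2) holds with probability one for every admissible $f$.*

All proofs are in the Appendix. The incoherence condition of [2] states that only constant vectors $d$ satisfy $d\circ S\subset S$.

**Corollary 1.** *Assume H1 and let $p=\max_ip_i$.*

*(a) The count $k^*$ is finite exactly when $S$ is incoherent, and then $k^*\le p(r+1)$.*

*(b) If all $p_i=p$ and $\rho(C)=r$ whenever $|C|=r$, then $k^*=1+\lceil(np-1)/(n-r)\rceil$.*

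For $p=1$, part (a) recovers Theorem 1 of [2], and part (b) gives the count of [8] under an explicit condition on $S$. In case (b), $p+2$ snapshots suffice as soon as $n\ge(p+1)r$.

### 4.2 Bandlimited Subspaces

Index the sensors by a finite abelian group, such as a periodic grid. Let $M=-M$ be a set of $r$ frequencies, with $0<r<n$. Let $S$ consist of the real signals with spectrum in $M$.

**Corollary 2.** *If all $p_i=p$, then*

$$k^*=1+\max\left\{\left\lceil\frac{np-1}{n-r}\right\rceil,\ \max_{H\ne\{0\}}\left\lceil\frac{|H|-1}{|M+H|-r}\right\rceil\right\},$$

*where $H$ ranges over subgroups of the frequency group.*

Aperiodicity of $M$ makes the denominators positive, but a nearly periodic spectrum can still be expensive. Section 6 shows that Theorem 2 of [2] needs correction for this reason.

### 4.3 General Sampling Patterns

We now drop the division into snapshots. Let $E$ be a finite set of readings, each taken by one sensor. Write $E_C$ for the readings taken by the sensors in $C$, and $E_i$ for $E_{\{i\}}$. The vector $x$ of all true values lies in a known subspace $\mathcal X\subset\mathbb R^E$, whose projection onto $E_C$ is $\mathcal X_C$. Let $g(y)\in\mathbb R^E$ be obtained by applying $g_i$ to each reading of sensor $i$, and put $\mathcal K=\{g\in\mathcal F:g(y)\in\mathcal X\}$.

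Changing subspaces correspond to a product $\mathcal X$ with unequal factors. Missing readings correspond to deleted coordinates. Known linear dynamics give a subspace that is not a product.

**H4. Separation:** For each sensor $i$, at least one of the following holds.

- Its own values are unconstrained, that is, $\mathcal X_{\{i\}}=\mathbb R^{E_i}$.
- No two coordinates in $E_i$ agree identically on $\mathcal X$, and each non-constant member of $\mathcal F_i$ has fewer than $p_i$ critical points.

The polynomials of degree at most $p_i$ satisfy the condition on critical points.

Let $\sigma(C)$ be the dimension of the space of offsets $b\in\mathbb R^C$ that give a vector of $\mathcal X_C$ when each $b(i)$ is repeated along $E_i$. Put $u_i=p_i+1-|E_i|$ and

$$\gamma_0(C)=1+\sigma(C)-\dim\mathcal X_C .$$

Set $\gamma(C)=\gamma_0(C)$ for $|C|\ge2$, and $\gamma(\{i\})=\max\{\gamma_0(\{i\}),u_i\}$. Let $\mathcal M\subset\mathcal F\times\mathcal X$ be the open set of pairs $(f,x)$ for which no $f_i'$ has a zero and $x(e)$ is interior to $f_i(I_i)$ for all $e\in E_i$.

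**Theorem 2.** *Under H3 and H4, almost every $(f,x)\in\mathcal M$ satisfies*

$$\dim\mathcal K=\dim\mathcal X+\max_{\mathcal P}\sum_{C\in\mathcal P}\gamma(C).\tag{4}$$

*The inequality $\ge$ holds at every point of $\mathcal M$.*

### 4.4 Individual Responses

The words "almost every" cannot simply be deleted from Theorem 1. Suppose that all sensors see the same value and have the same dictionary and curve. Then every $g$ with $g_1=\dots=g_n$ solves (1), so calibration always fails when $p_i\ge2$. The next condition excludes this example.

**H5. Distinct views:** We have $\rho(\{i,i'\})=2$ for all $i\ne i'$.

**Theorem 3.** *Assume H1, H2 and H5, and let each $\mathcal F_i$ consist of polynomials. Then (2) holds with probability one for every admissible $f$ in which each $f_i$ has the largest degree occurring in $\mathcal F_i$.*

The last theorem also covers oversized dictionaries, such as a cubic model for a sensor that happens to be linear.

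**Theorem 4.** *Assume H1, H2 and H5. Let the dictionaries be real-analytic with all $p_i=p$, and suppose $k^*<\infty$. For every admissible $f$, any $k\ge2(k^*+p)$ snapshots calibrate the network with probability one.*

The partition into singletons gives $k^*\ge p$. This bound is therefore at most four times the necessary number $k^*$.

## 5 Offset Calibration

Once (1) has dimension $r+1$, it remains to fix $c$ and $b$ in $cf+b$. Choose $r$ sensors forming a set $C$ with $\rho(C)=r$. Two different reference values at one of them determine $c$. One reference value at each of the others then determines $b$. Hence $r+1$ reference values complete the calibration, whatever the sizes of the dictionaries. Fewer cannot, because each imposes only one linear condition.

In the setting of Theorem 2, the undetectable offsets form a space of dimension $\sigma([n])$. For changing subspaces this space is their intersection, which may be zero.

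## 6 Evaluation

We evaluate the formulas on three examples.

**A square grid.** The simulations in [2] use an $8\times8$ grid with $M=\{-3,\dots,3\}^2$, so $r=49$. If $H\neq\{0\}$ lies in a coordinate axis, then $|H|\le8$ and $|M+H|-r=7$. Otherwise, a coset of $H$ can fit inside the two lines missing from $M$ only if both projections of $H$ have order two. So either $M+H$ is the whole group or $|H|\le4$. No denominator vanishes, because $r$ is odd. Corollary 2 now gives

$$k^*=1+\lceil(64p-1)/15\rceil .$$

Affine, quadratic and cubic curves need $6$, $10$ and $14$ snapshots, respectively.

**A nearly periodic spectrum.** Take $n=10$ and the aperiodic set $M=\{2,4,6,8\}\subset\mathbb Z_{10}$. Theorem 2 of [2] asserts that three snapshots determine the gains. However, $S$ consists of the 5-periodic signals with zero sum, so each snapshot imposes just one equation on 5-periodic gain errors. Three snapshots leave at least two dimensions, even when the offsets are known. With unknown offsets and $p=1$, Corollary 2 gives $k^*=5$.

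**Mobile sensors.** Suppose that $n\ge2$ sensors meet in pairs, and at each meeting both measure one new unknown value. Let $m(\mathcal P)$ count the meetings between different blocks. Here $\sigma(C)$ is the number of components of the meeting graph on $C$. Splitting a disconnected block into its components increases the sum in (4), so that formula becomes

$$\dim\mathcal K=\max_{\mathcal P}\big[w(\mathcal P)+|\mathcal P|-m(\mathcal P)\big].$$

Under H3 and for almost all $(f,x)$, the curves are thus determined up to a common affine map exactly when $m(\mathcal P)\ge w(\mathcal P)+|\mathcal P|-2$ for every $\mathcal P$. For affine sensors this is the Tutte–Nash-Williams condition for two edge-disjoint spanning trees [11].

## 7 Related Work

The closest calibration results are [2] and [8], described in the Introduction. Schülke, Caltagirone and Zdeborová [12] treat general sensor distortions by message passing, with random sensing matrices. Lyu and Fu [10] allow both the subspace and the nonlinearities to be unknown. They prove identifiability from infinite data for generic subspaces with $n\le r(r+1)/2$, and they bound the error for finite samples. Their problem assumes less than ours, and their results do not give an exact snapshot threshold.

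The affine case of (2) can be deduced from Lovász's theorem on generic hyperplane sections of subspace arrangements [9]. One applies it to the spaces $\phi_i\otimes\mathbb R^{k-1}$, where $\phi_i$ is the $i$th coordinate functional on $S$. Related formulas describe parallel redrawings [13] and Hadamard products of two linear spaces [1, 3]. Develin, Martin and Reiner [5] study a version in which each vector is marked by a freely chosen subspace containing it.

In our problem, the corresponding subspace consists of the values of $\mathcal F_i$ at the $k$ readings of sensor $i$. It cannot be chosen freely. Once the signals are fixed, it depends on at most $p_i+1$ parameters, and in Theorem 3 it depends on none. The new point is that these restricted subspaces lose no rank.

Several of our tools are standard. Lemma 1 is the tangent-space argument for matrices of bounded rank, as used by Flanders [6]. The notion of a stress comes from rigidity theory [4]. The monodromy argument is in the spirit of Harris's uniform position principle [7], and uncrossing is described in [11].

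## 8 Extensions and Future Work

We have not bounded the sensitivity of (1) to noise or to errors in $S$. Condition H3 excludes the usual spline dictionaries, where the placement of readings among the knots matters. We also do not know whether $k^*$ snapshots always suffice under the hypotheses of Theorem 4.

## 9 Conclusions

Under H1–H3, the subspaces that permit blind gain calibration also permit blind calibration of almost every admissible nonlinear response. The exact number of snapshots is found by counting equations across partitions of the network, and the curves are recovered by solving one linear system.

## References

[1] D. Antolini, S. Dewar and S. Tanigawa. Dilworth truncations and Hadamard products of linear spaces. arXiv:2508.04798, 2025.

[2] L. Balzano and R. Nowak. Blind calibration of networks of sensors: Theory and algorithms. May 2007.

[3] D. I. Bernstein. Generic symmetry-forced infinitesimal rigidity: translations and rotations. arXiv:2003.10529, 2020.

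[4] R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33, 2005.

[5] M. Develin, J. L. Martin and V. Reiner. Rigidity theory for matroids. *Commentarii Mathematici Helvetici*, 82, 2007.

[6] H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

[7] J. Harris. The genus of space curves. *Mathematische Annalen*, 249, 1980.

[8] Y. Li, K. Lee and Y. Bresler. Optimal sample complexity for blind gain and phase calibration. *IEEE Transactions on Signal Processing*, 64, 2016.

[9] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press, 1977.

[10] Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. In *NeurIPS*, 2022.

[11] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[12] C. Schülke, F. Caltagirone and L. Zdeborová. Blind sensor calibration using approximate message passing. arXiv:1406.5903, 2014.

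[13] W. Whiteley. Some matroids from discrete applied geometry. *Contemporary Mathematics*, 197, 1996.

## Appendix

We prove Theorem 2 first, since Theorem 1 follows from it.

**Lemma 1.** *Let $B$ be a matrix of $C^1$ functions on an open subset of a Euclidean space. At almost every point, $\omega^\top\dot Bg=0$ for all $g\in\ker B$, all $\omega\in\ker B^\top$ and all directional derivatives $\dot B$.*

*Proof.* The set where a $C^1$ function vanishes and its gradient does not is a hypersurface, and hence is null. Discard this set for every minor of $B$. At a remaining point where $B$ has rank $t$, all minors of order $t+1$ have zero derivative. By the Cauchy–Binet formula, this remains true after constant changes of basis. We may therefore assume $B=\operatorname{diag}(I_t,0)$ at the point. For $a,b>t$, the minor on rows $1,\dots,t,a$ and columns $1,\dots,t,b$ has derivative $\dot B_{ab}$. Thus $\dot B_{ab}=0$. □

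### Theorem 2

*Proof.* **Step 1: Counting.** For $C\subset[n]$, consider the linear map

$$B_C:\bigoplus_{i\in C}\mathcal F_i\to\mathbb R^{E_C}/\mathcal X_C,\qquad g\mapsto g(y).$$

Let $\mathcal K_C$ be its kernel. Let $\Omega_C$ consist of the $\omega\in\mathbb R^{E_C}$ that are orthogonal to $\mathcal X_C$ and to $h(y)$ for every $h\in\bigoplus_{i\in C}\mathcal F_i$. We call these vectors *stresses*. After extension by zero, $\Omega_C$ is exactly the set of members of $\Omega_{[n]}$ supported on $E_C$. Rank–nullity gives

$$\chi(C):=\dim\mathcal K_C-\dim\mathcal X_C=\dim\Omega_C+\sum_{i\in C}u_i .\tag{5}$$

For any partition, $\Omega_{[n]}\supset\bigoplus_{C\in\mathcal P}\Omega_C$, so $\chi([n])\ge\sum_{C\in\mathcal P}\chi(C)$. The solutions $cf+b$ show that $\chi(C)\ge\gamma_0(C)$, and (5) shows that $\chi(\{i\})\ge u_i$. This proves $\ge$ in (4) at every point.

**Step 2: General position.** For almost every $(f,x)$, each sensor $i$ has the following two properties.

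(G1) Evaluations at any $p_i+1$ or fewer of its readings are linearly independent on $\mathcal F_i$.

(G2) A member of $\mathcal F_i$ whose derivative vanishes at $p_i$ of its readings is constant.

Under the second alternative of H4, the readings are distinct for almost every $x$. This gives (G2). By Rolle's theorem a nonzero member of $\mathcal F_i$ has at most $p_i$ zeros, which gives (G1).

Under the first alternative, fix $f$. The readings of sensor $i$ arise from $x$ by a surjective linear map followed by a diffeomorphism. It therefore suffices to prove the claims for almost every tuple of points in $I_i$.

Let $V$ be either $\mathcal F_i$ or its $p_i$-dimensional space of derivatives. Each nonzero member of $V$ has a null zero set, by H3 and because zeros with nonzero derivative are isolated. Choose points one at a time. While fewer than $\dim V$ have been chosen, some nonzero member of $V$ vanishes at all of them, and it does not vanish at almost every next point. The evaluations therefore stay independent. This proves (G1) and (G2).

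**Step 3: Solutions act on stresses.** The readings are $C^1$ functions of $(f,x)$. Differentiating $f_i(y(e))=x(e)$ in a direction $(h,v)\in\mathcal F\times\mathcal X$ gives

$$\dot y(e)=\frac{v(e)-h_i(y(e))}{f_i'(y(e))},\qquad e\in E_i .$$

Fix $(f,x)$ at which (G1) and (G2) hold and at which Lemma 1 applies to every $B_C$. For $g\in\mathcal K_C$, define $s(e)=g_i'(y(e))/f_i'(y(e))$ for $e\in E_i$, $i\in C$. For $\omega\in\Omega_C$, the lemma gives

$$\sum_{i\in C}\sum_{e\in E_i}\omega(e)s(e)\big[v(e)-h_i(y(e))\big]=0\qquad\text{for all }(h,v).$$

This says that $s\circ\omega\in\Omega_C$. Hence $\Omega_C$ is closed under multiplication by any polynomial in $s$. By interpolation, *the restriction of a stress to a level set of $s$ is again a stress.*

Suppose that some stress in $\Omega_C$ is nonzero on $E_i$. Restrict it to a level set $\{s=c_i\}$ on which it is still nonzero on $E_i$. Its entries on $E_i$ give a linear relation among evaluations on $\mathcal F_i$. By (G1), at least $p_i+2$ of these entries are nonzero. At the corresponding readings, $(g_i-c_if_i)'$ vanishes. By (G2), there is a constant $b_i$ with

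$$g_i=c_if_i+b_i .\tag{6}$$

**Step 4: Induction.** We show by induction on $|C|$ that $C$ has a partition $\mathcal Q$ with $\chi(C)\le\sum_{D\in\mathcal Q}\gamma(D)$. The empty set is trivial.

If all stresses in $\Omega_C$ vanish on $E_i$ for some $i\in C$, then (5) gives $\chi(C)=u_i+\chi(C\setminus\{i\})$. Since $u_i\le\gamma(\{i\})$, induction applies.

Otherwise, (6) holds for every $g\in\mathcal K_C$ and every $i\in C$, so $s=c_i$ on all of $E_i$. If the $c_i$ are not all equal for some $g$, group the sensors into blocks $D$ according to the value of $c_i$. Step 3 gives $\Omega_C=\bigoplus_D\Omega_D$. Thus $\chi(C)=\sum_D\chi(D)$, and induction applies again.

In the remaining case, every solution has the form $cf+b$ with a single scalar $c$. Then $\dim\mathcal K_C=1+\sigma(C)$, so $\chi(C)=\gamma_0(C)\le\gamma(C)$. Taking $C=[n]$ completes the proof. □

### Theorem 1

*Proof.* Take $\mathcal X=S^k$. Condition H1 gives the first alternative of H4. We have $\sigma(C)=\rho(C)$ and $\dim\mathcal X_C=k\rho(C)$, so

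$$\gamma(C)=w(C)-(k-1)\rho(C).$$

Formula (4) becomes (2), and Fubini's theorem with H2 gives the probability statement. The one-block partition contributes $1$ to the maximum, which yields (3). Failure for $k<k^*$ follows from the inequality that holds at every point.

If all $p_i=1$, write $g_i=d(i)f_i+b(i)$. System (1) becomes

$$d\circ x_1+b\in S,\qquad d\circ(x_j-x_1)\in S\quad(2\le j\le k).\tag{7}$$

This system does not involve $f$, and its minors are polynomials in the signals. Its rank is therefore constant almost everywhere on $S^k$, so (2) holds for every admissible $f$. □

### Corollary 1

*Proof.* (a) If $\delta(\mathcal P)=0$, then $S=\bigoplus_CS_C$, and multiplication by the indicator of any block preserves $S$. Conversely, if a non-constant $d$ preserves $S$, so do all polynomials in $d$. Its level sets then form a partition with $\delta=0$. This proves the equivalence.

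Now let $S$ be incoherent, with basis $v_1,\dots,v_r$. For $d$ constant on the blocks of $\mathcal P$, each $d\circ v_a$ lies in $\bigoplus_CS_C$, in which $S$ has codimension $\delta(\mathcal P)$. Requiring $d\circ v_a\in S$ for all $a$ imposes at most $r\delta(\mathcal P)$ equations and forces $d$ to be constant. Thus $|\mathcal P|-1\le r\delta(\mathcal P)$. For $|\mathcal P|\ge2$, it follows that

$$w(\mathcal P)-1\le p|\mathcal P|-1\le(pr+p-1)\,\delta(\mathcal P).$$

(b) Splitting a block of size at most $r$ into singletons preserves $\delta$ and does not decrease $w$. So assume there are $t$ singletons and $m$ blocks of size greater than $r$. If $m\ge1$, then $\delta=t+(m-1)r$ and $w-1=tp+m-1\le p\delta$. If $m=0$, the ratio is $(np-1)/(n-r)$, which is at least $p$. □

### Corollary 2

*Proof.* Fix $k$ and let $\gamma(C)=w(C)-(k-1)\rho(C)$. Suppose that $A$ and $B$ intersect and neither contains the other. Then $w(A)=w(B)=w(A\cup B)=1\le w(A\cap B)$. Since $\rho$ is submodular,

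$$\gamma(A\cup B)+\gamma(A\cap B)\ge\gamma(A)+\gamma(B).$$

Choose a maximizer $\mathcal P$ in (2) with the fewest blocks, and list its blocks together with those of a translate of $\mathcal P$. Repeatedly replace a pair $A,B$ as above by $A\cup B$ and $A\cap B$. The process stops, because the sum of the squared sizes increases.

In the final list, any two sets are nested or disjoint, and each sensor is covered twice. The list therefore splits into two partitions, and both must be maximizers. The one formed by the maximal sets is at least as coarse as $\mathcal P$ and its translate. By the choice of $\mathcal P$, it equals both.

Thus $\mathcal P$ is translation invariant, so its blocks are the cosets of a subgroup. The functions constant on these blocks have spectrum in a subgroup $H$ of order $|\mathcal P|$. Their products with $S$ span $\bigoplus_CS_C$, which consequently has dimension $|M+H|$. Finally, $w(\mathcal P)=|H|$ unless the blocks are singletons, in which case $w(\mathcal P)=np$. Every $H$ arises from a coset partition, so the formula follows. □

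### Theorem 3

*Proof.* **Step 1: A matrix with free entries.** Let $Q$ be an $(n-r)\times n$ matrix with kernel $S$ and columns $q_i$. For $x_j\in S\otimes\mathbb C$ and row vectors $z_{ij}\in\mathbb C^{p_i-1}$, let $\widehat B(x,z)$ have $(j,i)$ block

$$q_i\,\big(1,\ x_j(i),\ z_{ij}\big).$$

Extend $1,f_i$ to a basis of $\mathcal F_i$, and collect the additional functions in a row vector $h_i$. The matrix of (1) is then $\widehat B(x,z)$ with $z_{ij}=h_i(y_j(i))$. The same construction applies to any other admissible response.

By Theorem 1, $\widehat B$ therefore has a nonzero polynomial minor $\Delta(x,z)$ whose order is the rank predicted by (2). Each $z_{ij}$ enters $\widehat B$ through a rank-one term, so $\Delta$ is affine in each $z_{ij}$ separately.

**Step 2: Complex readings attain this rank.** Let $\Sigma$ be the set of $x\in S\otimes\mathbb C$ for which no $x(i)$ is a complex critical value of $f_i$. It is the complement of finitely many complex hyperplanes, so it is dense and connected. Choose $x_1,\dots,x_k\in\Sigma$ with $\Delta(x,\cdot)\not\equiv0$.

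The polynomial $f_i-x_j(i)$ has $\deg f_i$ distinct roots. The values of $h_i$ at these roots affinely span $\mathbb C^{p_i-1}$. Otherwise, a nonzero combination of $1$ and the entries of $h_i$ would vanish at all the roots. Having degree at most $\deg f_i$, it would be a scalar multiple of $f_i-x_j(i)$, contrary to the choice of basis.

A nonzero function that is affine in each argument cannot vanish on a product of affinely spanning sets. Hence $\Delta\ne0$ for some choice of complex roots $y_j(i)$.

**Step 3: All choices of roots are connected.** The set $\mathcal Y=\{y\in\mathbb C^n:f(y)\in\Sigma\}$ is a finite covering of $\Sigma$. We show that it is connected. Fix $x\in\Sigma$, and consider a complex line $x+tv$ in $S\otimes\mathbb C$ with all $v(i)\ne0$. Sensor $i$ punctures the $t$-plane at the points $(c-x(i))/v(i)$, where $c$ runs over the critical values of $f_i$. By H5, a coincidence between punctures of two different sensors is a nontrivial linear condition on $v$. Choose $v$ so that there are no coincidences.

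Take standard generators of the fundamental group of the punctured plane, based at $t=0$, each encircling one puncture. A generator belonging to sensor $i$ fixes the roots of all other sensors, because it is contractible in the complement of their punctures. The generators belonging to sensor $i$ act transitively on its own roots. Indeed, $f_i$ is a connected covering of the complement of its critical values. The group thus acts transitively on the product of the root sets, and $\mathcal Y$ is connected.

**Step 4: Return to real readings.** By Step 2, $\Delta$ defines a nonzero holomorphic function on the connected manifold $\mathcal Y^k$. It cannot vanish on an open subset. Near a real point of $U(f)\cap\Sigma$, the real inverse of $f$ extends to a holomorphic section of the covering. So $\Delta$, evaluated at the true readings, is a nonzero real-analytic function on the convex set $U(f)^k$. Its zero set is null. This gives $\le$ in (2) with probability one, and $\ge$ always holds. □

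### Theorem 4

Put $\ell=\lceil k^*/p\rceil$.

**Lemma 2.** *Under the hypotheses of Theorem 4, there are $v_1,\dots,v_{\ell+1}\in S$ with the following property. If $2\le a\le p$ and $d\circ v_j^a\in S$ for all $j$, then $d=0$.*

*Proof.* For nonempty $T\subset[n]$, let $S[T]\subset\mathbb R^T$ consist of the members of $S$ that vanish outside $T$. Its codimension in $\mathbb R^T$ is $c(T)=|T|+\rho([n]\setminus T)-r$. If $T\ne[n]$, apply (3) to the partition into $[n]\setminus T$ and the singletons of $T$. This gives $p|T|\le(k^*-1)c(T)$. If $T=[n]$, the partition into singletons gives $pn\le(k^*-1)c(T)+1$. In both cases,

$$|T|\le\ell\,c(T).\tag{8}$$

For $W=S[T]$ or $W=S_T$, and with the $v_j$ restricted to $T$, define

$$N_a(W)=\{d\in\mathbb R^T:\ d\circ v_j^a\in W,\ j\le\ell\},$$

$$\Lambda_a(W)=\Big\{\omega\in(W^\perp)^\ell:\ \sum_{j\le\ell}\omega_j\circ v_j^a=0\Big\}.$$

Rank–nullity gives

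$$\dim N_a(W)-\dim\Lambda_a(W)=|T|-\ell\operatorname{codim}W.\tag{9}$$

Choose $v_1,\dots,v_\ell$ without zero entries so that Lemma 1 applies to all these finitely many systems, for $1\le a\le p$. Differentiating with respect to each $v_j$ shows that

$$d\in N_a(W),\ \ \omega\in\Lambda_a(W)\quad\Longrightarrow\quad(d\circ v_j^{a-1}\circ\omega_j)_j\in\Lambda_1(S_T).\tag{10}$$

If $d$ has no zero entry, this map on $\omega$ is injective.

We next choose $v_{\ell+1}$. Consider any $2\le a\le p$ and any $C$ with $|C|>\rho(C)$ for which $N_a(S_C)$ is spanned by a single vector $d_C$ without zero entries. Take $\rho(C)$ independent coordinates in $C$ as variables. By H5, any other coordinate in $C$ involves at least two of these variables, so its $a$th power contains a mixed monomial. The functions $v\mapsto v(i)^a$, $i\in C$, therefore span more than $\rho(C)$ dimensions. The same is then true of the vectors $v^a$, $v\in S_C$. Hence the condition $d_C\circ(v|_C)^a\in S_C$ defines a proper algebraic subset of $S$. Choose $v_{\ell+1}$ outside all these subsets.

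Suppose that $d\ne0$ satisfies the conditions of the lemma, and let $T$ be its support. Then $d|_T\in N_a(S[T])$. By (8) and (9), $\Lambda_a(S[T])\ne0$. By (10), $\Lambda_1(S_T)\ne0$. Choose a minimal $C\subset T$ with $\Lambda_1(S_C)\ne0$. In particular, $|C|>\rho(C)$.

Apply (10) with $a=1$ and $W=S_C$. It shows that members of $\Lambda_1(S_C)$ can be restricted to the level sets of any vector in $N_1(S_C)$. By minimality, all such vectors are constant, so $\dim N_1(S_C)=1$.

The vector $d|_C$ lies in $N_a(S_C)$ and has no zero entry. Thus (10) gives $\dim\Lambda_a(S_C)\le\dim\Lambda_1(S_C)$, and (9) gives $\dim N_a(S_C)\le1$. So $d|_C$ spans $N_a(S_C)$. The relation $d\circ v_{\ell+1}^a\in S$ now contradicts the choice of $v_{\ell+1}$. □

*Proof of Theorem 4.* **Step 1: Monomials.** Consider the vector polynomials $G(z)=\sum_{a=0}^pd_a\circ z^a$. Require $G(z)\in S$ at $z=0$ and at $z=tv_j$, for $1\le t\le p$ and $1\le j\le\ell+1$. Interpolation in $t$ gives $d_a\circ v_j^a\in S$ for all $a$ and $j$. Hence $d_0\in S$, and Lemma 2 gives $d_a=0$ for $a\ge2$.

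By (3), the threshold for affine dictionaries is at most $k^*$. Theorem 1 and (7) therefore supply $k^*-1$ further points of $S$ that force $d_1$ to be constant. We have used

$$k^*+p(\ell+1)\le2(k^*+p)$$

points. After adding arbitrary points, we obtain $z_1,\dots,z_k\in S$ for which the monomial system has a kernel of dimension $r+1$.

**Step 2: Analytic dictionaries.** The functions $h(f_i^{-1}(\cdot))$, $h\in\mathcal F_i$, form a $(p+1)$-dimensional space of analytic functions, whose Wronskian has isolated zeros. By H1, we can choose $x^0\in U(f)$ so that no $x^0(i)$ is such a zero. Each space then has a basis with

$$\psi_{i,a}(x^0(i)+t)=t^a+O(t^{p+1}),\qquad 0\le a\le p.$$

Take $x_j=x^0+\varepsilon z_j$, and write (1) in the bases $\varepsilon^{-a}\psi_{i,a}$. As $\varepsilon\to0$, its matrix converges to the monomial matrix of Step 1. For small $\varepsilon$, some minor of order $\dim\mathcal F-r-1$ is therefore nonzero. Fix such an $\varepsilon$ and the corresponding bases. This minor is then a nonzero analytic function of the signals on the convex set $U(f)^k$, so it vanishes only on a null set. By H2, $\dim\mathcal K=r+1$ with probability one. □
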